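\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\xls}{\hat x^{\rm LS}_m}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{A Short Proof of Asymptotic Efficiency in Localization from Range Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of a position from $m$ noisy range measurements. Zeng, Mu, Chen, Shi, and Wu showed that the least squares (LS) estimator is strongly consistent and asymptotically normal, by a reduction to Jennrich's theory of nonlinear regression. We give a short direct proof under the same assumptions. The Euclidean norm is an average of one-dimensional projections, and in one dimension the noise term of the LS objective is piecewise linear, with slopes given by a random walk. Doob's inequality therefore controls this term on the whole space at once. Together with an elementary growth bound, this shows that the LS error has fourth moment $O(m^{-2})$, which yields both strong consistency and the $\sqrt m$ rate. One expansion of the Gauss-Newton map then gives asymptotic normality, for the LS estimator and for the two-step estimators alike. No uniform law of large numbers, covering argument, or compact parameter set is needed.
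\end{abstract}

\section{Introduction}

\subsection{Background}
\IEEEPARstart{R}{ange-based} localization recovers the position of an object from its measured distances to sensors at known places. Under i.i.d.\ Gaussian noise, the maximum likelihood estimator is the least squares (LS) estimator, whose objective is neither convex nor smooth. The main theorem of Zeng \textit{et al.}~\cite[Theorem 1]{zeng} says that this estimator is strongly consistent and asymptotically normal if the sensors do not concentrate on a line (in 2D) or a plane (in 3D). They also show that one Gauss-Newton (GN) step from a suitable computable estimate has the same limiting distribution. The purpose of this paper is to prove these results by a simpler route.

\subsection{Related Works}
The proof in~\cite{zeng} checks the hypotheses of Jennrich's theorems~\cite{jennrich}, and most of the work lies in those theorems. There, consistency comes from a uniform strong law on a compact parameter set and a subsequence argument. Normality requires a mean value expansion, uniform convergence of the Hessian, and a central limit theorem. The GN step needs a further theorem, quoted in~\cite{zeng} from~\cite{lehmann}. Later work on signal strength measurements~\cite{hu} likewise appeals to general theorems.

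Another classical approach, due to Ivanov~\cite{ivanov} and developed in~\cite{sieders}, derives deviation bounds when the noiseless objective is assumed to grow suitably. The common practice of comparing the objective at the estimate and at the truth, and then bounding the noise term uniformly, is presented in~\cite{geer}, where the uniform bounds come from chaining. We follow that outline, but obtain both the growth and the uniform bound by short computations specific to distances. For range measurements, Pun and So~\cite{pun} bound the LS error in terms of the size of the noise vector, a result aimed at small noise.

Several of our ingredients are known. Squared ranges are linear in $(x,\|x\|^2)$, as exploited in~\cite{beck,zeng}, and perturbation bounds based on squared ranges appear in~\cite{arias}. The projection formula for the norm is classical; Baringhaus and Franz~\cite{bf} used it to reduce a two-sample problem to one dimension. Refining a consistent estimate by GN steps goes back at least to~\cite{hartley}. We are not aware of an earlier use of the projection formula to analyze the localization objective.

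\subsection{Contributions and Organization}
Our contributions are the following.
\begin{enumerate}
\item[$(i).$] We prove~\cite[Theorem 1]{zeng} for the global minimizer over $\R^n$. Two inequalities (Lemmas~\ref{lem:growth} and~\ref{lem:noise}) give consistency and the rate together. Since the rate is then already known, normality needs only Taylor's formula.
\item[$(ii).$] The same proof gives a finite-sample moment bound. It follows that the mean squared error (MSE) of the LS estimator asymptotically attains the Cram\'er-Rao lower bound (CRLB), which convergence in distribution alone does not imply.
\item[$(iii).$] The two-step results~\cite[Theorems 2--6]{zeng} follow in a few more lines.
\end{enumerate}

Section~\ref{sec:model} fixes the model. Section~\ref{sec:ls} proves the two inequalities and states the main theorem. Section~\ref{sec:two} treats the two-step estimators, and Section~\ref{sec:end} concludes. The appendices complete the proofs.

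{\bf Notations:} The Euclidean norm is $\|\cdot\|$, and $[y]_i$ is the $i$-th entry of $y$. A hyperplane is a line if $n=2$ and a plane if $n=3$. We write $X_m=O_p(t_m)$ if $X_m/t_m$ is bounded in probability. An estimator is $\sqrt m$-consistent if its error is $O_p(m^{-1/2})$.

\section{The Range-Based Localization Problem}\label{sec:model}

\subsection{Range Model and LS Problem}
The object is at $x^o\in\R^n$, and the sensors are at deterministic points $a_1,a_2,\ldots\in\R^n$, which may repeat. With $f_i(x):=\|a_i-x\|$, the measurements are
\[
d_i=f_i(x^o)+r_i,\qquad i=1,\ldots,m .
\]
\begin{assumption}\label{as:noise}
The noises $r_1,r_2,\ldots$ are independent, each with law $\mathcal N(0,\sigma^2)$.
\end{assumption}
Let $\xls$ be any measurable choice of a solution to
\begin{equation}\label{LS}
\hbox{(\textbf{LS}):}\quad \mathop{\rm minimize}_{x\in\R^n}\ \sum_{i=1}^m\big(f_i(x)-d_i\big)^2 .
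\end{equation}
Solutions exist because the objective is continuous and coercive. Away from the sensors, $\nabla f_i(x)=(x-a_i)/\|x-a_i\|$. Put
\[
M_m(x):=\frac1m\sum_{i=1}^m\nabla f_i(x)\nabla f_i(x)^\top .
\]
One GN step sends $x$ to
\begin{equation}\label{GN}
G_m(x):=x+M_m(x)^{-1}\frac1m\sum_{i=1}^m\big(d_i-f_i(x)\big)\nabla f_i(x).
\end{equation}
We set $G_m(x):=x$ where this formula is undefined. Where it is defined, the sum in~\eqref{GN} is $-1/2$ times the gradient of the LS objective. Hence in all cases
\begin{equation}\label{fixed}
G_m(\xls)=\xls .
\end{equation}

\subsection{Squared Range Model}
Let $A$ be the $m\times(n+1)$ matrix with rows $[-2a_i^\top\ \ 1]$. Expanding the square gives
\begin{equation}\label{lift}
f_i(x)^2-\|a_i\|^2=[Ay]_i\quad\text{for } y=[x^\top\ \ \|x\|^2]^\top .
\end{equation}
In~\cite{beck,zeng} this identity serves to construct computable estimators. We also use it to analyze~\eqref{LS} itself.

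\section{Asymptotic Efficiency of the LS Estimator}\label{sec:ls}

We keep the assumptions of~\cite{zeng} and their numbering.

\begin{assumption}\label{as:bounded}
The sequence $(a_i)$ is bounded and avoids a compact set $\mathcal X$ whose interior contains $x^o$.
\end{assumption}

\begin{assumption}\label{as:limit}
The empirical distribution of $a_1,\ldots,a_m$ converges weakly to a probability measure $\mu$.
\end{assumption}

Thus all sensors lie in a compact shell
\begin{equation}\label{shell}
0<\delta\le\|a-x^o\|\le R,
\end{equation}
and $m^{-1}\sum_{i=1}^m g(a_i)\to\int g\,d\mu$ for every $g$ continuous on this shell. Write
\[
\Delta_i(x):=f_i(x)-f_i(x^o).
\]

\begin{assumption}\label{as:unique}
The limit of $m^{-1}\sum_{i=1}^m\Delta_i(x)^2$, namely $\int(\|a-x\|-\|a-x^o\|)^2d\mu(a)$, vanishes only at $x=x^o$.
\end{assumption}

\begin{assumption}\label{as:through}
No hyperplane through $x^o$ has $\mu$-measure one.
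\end{assumption}

\begin{assumption}\label{as:plane}
No hyperplane has $\mu$-measure one.
\end{assumption}

Assumption~\ref{as:plane} clearly implies Assumption~\ref{as:through}. In the other direction, Assumptions~\ref{as:unique} and~\ref{as:through} imply Assumption~\ref{as:plane}: a hyperplane of measure one would have to miss $x^o$, and the mirror image of $x^o$ in it would violate Assumption~\ref{as:unique}. So we may use both Assumptions~\ref{as:through} and~\ref{as:plane} under either set of hypotheses in Theorem~\ref{thm:main}. In particular, $M_m(x^o)$ converges to
\begin{equation}\label{M}
M(x^o):=\int\frac{(x^o-a)(x^o-a)^\top}{\|x^o-a\|^2}\,d\mu(a)\succ0 .
\end{equation}
Indeed, $v^\top M(x^o)v=0$ with $v\ne0$ would place $\mu$ on the hyperplane $v^\top(a-x^o)=0$.

The LS objective is $\sum_i\Delta_i(x)^2-2\sum_i r_i\Delta_i(x)+\sum_i r_i^2$. The next two lemmas show that the first sum grows at least quadratically in $\|x-x^o\|$, and the second at most linearly.

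\begin{lemma}[Growth]\label{lem:growth}
Under Assumptions~\ref{as:bounded}, \ref{as:limit} and~\ref{as:plane}, there are $\lambda,c>0$ and $m_0$ such that, for $m\ge m_0$,
\begin{align}
\|Ay\|^2&\ge\lambda m\|y\|^2 &&\text{for all } y\in\R^{n+1},\label{gram}\\
\sum_{i=1}^m\Delta_i(x)^2&\ge cm\|x-x^o\|^2 &&\text{for all } x\in\R^n.\label{growth}
\end{align}
\end{lemma}
\begin{proof}
The matrix $A^\top A/m$ converges to a matrix $B$ whose quadratic form at $[v^\top\ t]^\top\ne0$ is $\int(t-2a^\top v)^2d\mu(a)$. This is positive, since $\{a:2a^\top v=t\}$ is empty or a hyperplane. Hence~\eqref{gram} holds, for any fixed choice of origin.

Claim~\eqref{growth} does not depend on the origin, so take $x^o=0$. For $y$ as in~\eqref{lift} we have $[Ay]_i=\Delta_i(x)\big(f_i(x)+f_i(0)\big)$, and
\[
\big(f_i(x)+f_i(0)\big)^2\le(\|x\|+2R)^2\le(1+4R^2)(1+\|x\|^2).
\]
Thus~\eqref{gram} gives
\[
\lambda m\|x\|^2(1+\|x\|^2)\le(1+4R^2)(1+\|x\|^2)\sum_{i=1}^m\Delta_i(x)^2 .
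\]
Cancel the factor $1+\|x\|^2$.
\end{proof}

For the noise term we use two textbook facts. First, let $\nu$ be the uniform probability measure on the unit sphere. By rotation invariance and homogeneity, there is a constant $\kappa$, depending only on $n$, such that
\begin{equation}\label{proj}
\|z\|=\kappa\int|\theta^\top z|\,d\nu(\theta)\quad\text{for all }z\in\R^n .
\end{equation}
Second, the partial sums $S_k$ of independent centered random variables satisfy Doob's inequality~\cite[Sec.~4.4]{durrett}:
\begin{equation}\label{doob}
\E\max_{k\le m}S_k^4\le(4/3)^4\,\E S_m^4 .
\end{equation}

\begin{lemma}[Noise]\label{lem:noise}
Under Assumption~\ref{as:noise}, there is a random variable $K_m$ with $\E K_m^4\le3(4\kappa\sigma)^4m^2$ such that
\[
\Big|\sum_{i=1}^m r_i\Delta_i(x)\Big|\le K_m\|x-x^o\|\quad\text{for all }x\in\R^n .
\]
\end{lemma}
\begin{proof}
Fix a unit vector $\theta$. Sort the $m$ sensors by increasing $\theta^\top a_i$, breaking ties by index, and let $S_k$ be the sum of the noises of the first $k$ of them, with $S_0=0$. The function
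\[
\phi_\theta(t):=\sum_{i=1}^m r_i\,|t-\theta^\top a_i|,\qquad t\in\R,
\]
is continuous and piecewise linear, and each of its slopes has the form $S_k-(S_m-S_k)$. So it is Lipschitz with constant $W_\theta:=3\max_{k\le m}|S_k|$. The sorting does not depend on the noises, so~\eqref{doob} applies. Since $\E S_m^4=3\sigma^4m^2$, it gives $\E W_\theta^4\le3(4\sigma)^4m^2$. By~\eqref{proj},
\[
\sum_{i=1}^m r_i\Delta_i(x)=\kappa\int\big(\phi_\theta(\theta^\top x)-\phi_\theta(\theta^\top x^o)\big)\,d\nu(\theta).
\]
We may therefore take $K_m:=\kappa\int W_\theta\,d\nu(\theta)$. Jensen's inequality gives $\E K_m^4\le\kappa^4\int\E W_\theta^4\,d\nu(\theta)$, which is the stated bound.
\end{proof}

The following is~\cite[Theorem 1]{zeng}, with the bound~\eqref{moment} added.

\begin{theorem}[Consistency and asymptotic normality]\label{thm:main}
Suppose that Assumptions~\ref{as:noise}--\ref{as:through} hold, or that Assumptions~\ref{as:noise}--\ref{as:limit} and~\ref{as:plane} hold. Then $\xls\to x^o$ almost surely, and
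\begin{equation}\label{clt}
\sqrt m\,(\xls-x^o)\to\mathcal N\big(0,\sigma^2M^{-1}(x^o)\big)
\end{equation}
in distribution. Moreover, with $c$ and $m_0$ from Lemma~\ref{lem:growth},
\begin{equation}\label{moment}
\E\|\xls-x^o\|^4\le\frac{3(8\kappa\sigma/c)^4}{m^2}\quad\text{for }m\ge m_0 .
\end{equation}
\end{theorem}
Appendix~\ref{app:main} contains the proof.

\begin{remark}
By~\eqref{moment}, the variables $m\|\xls-x^o\|^2$, $m\ge m_0$, are uniformly integrable. So~\eqref{clt} gives $m\,\E\|\xls-x^o\|^2\to\sigma^2\,{\rm tr}\,M^{-1}(x^o)$. The Fisher information is $F=mM_m(x^o)/\sigma^2$. Hence the ratio of the MSE to the CRLB ${\rm tr}(F^{-1})$ tends to one.
\end{remark}

\begin{remark}
As in~\cite{zeng}, problem~\eqref{LS} is posed on $\R^n$, and we read Assumption~\ref{as:unique} on $\R^n$ too. The framework of~\cite{jennrich} corresponds to restricting both to the compact set $\mathcal X$. Appendix~\ref{app:compact} shows that our proof also covers that version.
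\end{remark}

\section{Asymptotically Efficient Two-Step Localization}\label{sec:two}

\subsection{The Gauss-Newton Step}
The proof of Theorem~\ref{thm:main} also gives~\cite[Theorem 2]{zeng}, with the remainder $o_p(m^{-1/2})$ sharpened to $O_p(1/m)$.

\begin{theorem}\label{thm:gn}
Under the hypotheses of Theorem~\ref{thm:main}, every $\sqrt m$-consistent estimator $\hat x_m$ of $x^o$ satisfies
\[
G_m(\hat x_m)-\xls=O_p(1/m).
\]
In particular, \eqref{clt} holds with $G_m(\hat x_m)$ in place of $\xls$.
\end{theorem}
This is proved along with Theorem~\ref{thm:main} in Appendix~\ref{app:main}.

\subsection{Consistent First-Step Estimators}
Define $\bar b,b\in\R^m$ by $[\bar b]_i=d_i^2-\|a_i\|^2$ and $[b]_i=[\bar b]_i-\sigma^2$. Four first-step estimators are proposed in~\cite{zeng}.
\begin{itemize}
\item \textbf{Bias-Eli} minimizes $\|Ay-b\|^2$ over $y=[x^\top\ t]^\top$ with $t=\|x\|^2$, and \textbf{Bias-Eli-Lin} drops the constraint. Their target is $y^o=[{x^o}^\top\ \ \|x^o\|^2]^\top$.
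\item \textbf{Noise-Est} minimizes $\|Ay-\bar b\|^2$ over $y=[x^\top\ t]^\top$ with $t\ge\|x\|^2$, and \textbf{Noise-Est-Lin} drops the constraint. Their target is $\bar y^o=[{x^o}^\top\ \ \|x^o\|^2+\sigma^2]^\top$.
\end{itemize}
The next statement contains~\cite[Theorems 3--6]{zeng}.

\begin{theorem}\label{thm:first}
Under the hypotheses of Theorem~\ref{thm:main}, each of the four estimators has MSE $O(1/m)$ about its target. In particular, each is $\sqrt m$-consistent, and Theorem~\ref{thm:gn} applies to its first $n$ entries.
\end{theorem}
A single argument, given in Appendix~\ref{app:first}, handles all four.

\section{Conclusions}\label{sec:end}
We derived the asymptotic efficiency of range-based LS localization from two properties of the Euclidean distance. Its square is linear in $(x,\|x\|^2)$, which gives global quadratic growth. It is also an average of one-dimensional distances, which reduces the noise term to a random walk. These facts replace the uniform convergence theory used previously, and one expansion of the GN map then serves both the LS estimator and the two-step estimators.

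\appendices

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:gn}}\label{app:main}

\emph{Consistency and rate.} Let $m\ge m_0$ and $e_m:=\xls-x^o$. The LS objective at $\xls$ is at most its value $\sum_i r_i^2$ at $x^o$. With Lemmas~\ref{lem:growth} and~\ref{lem:noise}, this gives
\[
cm\|e_m\|^2\le\sum_{i=1}^m\Delta_i(\xls)^2\le2\sum_{i=1}^m r_i\Delta_i(\xls)\le2K_m\|e_m\|.
\]
So $\|e_m\|\le2K_m/(cm)$, which proves~\eqref{moment}. Consequently $\sum_{m\ge m_0}\|e_m\|^4$ has finite expectation, and $e_m\to0$ almost surely. By Markov's inequality, \eqref{moment} also shows that $\xls$ is $\sqrt m$-consistent.

\emph{Normality.} By~\eqref{M}, for large $m$ we can define
\[
s_m:=\frac1m\sum_{i=1}^m r_i\nabla f_i(x^o),\qquad \xi_m:=M_m(x^o)^{-1}s_m .
\]
These vectors are linear in the noises. Hence $\sqrt m\,s_m$ has exactly the law $\mathcal N(0,\sigma^2M_m(x^o))$, and
\begin{equation}\label{xi}
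\sqrt m\,\xi_m\sim\mathcal N\big(0,\sigma^2M_m(x^o)^{-1}\big).
\end{equation}

\begin{lemma}\label{lem:gn}
If $\hat x_m$ is a $\sqrt m$-consistent estimator of $x^o$, then $G_m(\hat x_m)=x^o+\xi_m+O_p(1/m)$.
\end{lemma}
\begin{proof}
Let $x=x^o+h$ with $\|h\|\le\delta/2$. By~\eqref{shell}, the first three derivatives of $f_i$ are bounded on this ball, uniformly in $i$. Taylor's formula gives
\begin{align*}
d_i-f_i(x)+\nabla f_i(x)^\top h&=r_i+O(\|h\|^2),\\
\nabla f_i(x)-\nabla f_i(x^o)&=\nabla^2f_i(x^o)h+O(\|h\|^2),\\
M_m(x)-M_m(x^o)&=O(\|h\|),
\end{align*}
with deterministic constants independent of $i$, $m$ and $h$. Multiply the first line by $\nabla f_i(x)$, average over $i$, and apply the second line to the terms $r_i\nabla f_i(x)$. If $M_m(x)$ is invertible, the result reads
\begin{equation}\label{expand}
\begin{split}
&M_m(x)\big(G_m(x)-x^o\big)\\
&\qquad=s_m+T_mh+O\big((1+\rho_m)\|h\|^2\big),
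\end{split}
\end{equation}
where $T_m:=m^{-1}\sum_i r_i\nabla^2f_i(x^o)$ and $\rho_m:=m^{-1}\sum_i|r_i|$. The entries of $s_m$ and $T_m$ have mean zero and variance $O(1/m)$, so both are $O_p(m^{-1/2})$. Also $\rho_m=O_p(1)$, since $\E\rho_m\le\sigma$.

Now take $x=\hat x_m$, so that $h=O_p(m^{-1/2})$. With probability tending to one, $\|h\|\le\delta/2$ and, by~\eqref{M}, $M_m(\hat x_m)$ is invertible. Its inverse is $M_m(x^o)^{-1}+O_p(m^{-1/2})$, while the right side of~\eqref{expand} is $s_m+O_p(1/m)$. The product of the two is $\xi_m+O_p(1/m)$.
\end{proof}

We have shown that $\xls$ is $\sqrt m$-consistent, and by~\eqref{fixed} it is a fixed point of $G_m$. Lemma~\ref{lem:gn} therefore gives
\begin{equation}\label{linear}
\xls=x^o+\xi_m+O_p(1/m).
\end{equation}
Together with~\eqref{xi} and~\eqref{M}, this proves~\eqref{clt} and completes the proof of Theorem~\ref{thm:main}. Subtracting~\eqref{linear} from the expansion in Lemma~\ref{lem:gn} proves Theorem~\ref{thm:gn}.\hfill$\square$

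\section{Proof of Theorem~\ref{thm:first}}\label{app:first}
Let $\varepsilon\in\R^m$ have entries $\varepsilon_i=2f_i(x^o)r_i+r_i^2-\sigma^2$. They are independent and centered, with variance at most $4R^2\sigma^2+2\sigma^4$. The rows of $A$ are bounded, so $\E\|A^\top\varepsilon\|^2=O(m)$. By~\eqref{lift},
\[
b=Ay^o+\varepsilon,\qquad \bar b=A\bar y^o+\varepsilon .
\]
Let $m\ge m_0$. Each of the four problems has a closed feasible set that contains its target, and has a solution by~\eqref{gram}. If $v$ is a solution minus the target, optimality gives $\|Av-\varepsilon\|^2\le\|\varepsilon\|^2$. Hence
\[
\lambda m\|v\|^2\le\|Av\|^2\le2\varepsilon^\top Av\le2\|A^\top\varepsilon\|\,\|v\|,
\]
and $\E\|v\|^2\le4\,\E\|A^\top\varepsilon\|^2/(\lambda m)^2=O(1/m)$.\hfill$\square$

\section{The LS Problem Restricted to $\mathcal X$}\label{app:compact}
Suppose that~\eqref{LS} is minimized over $\mathcal X$, and that Assumptions~\ref{as:noise}--\ref{as:through} hold with Assumption~\ref{as:unique} required only for $x\in\mathcal X$. Assumption~\ref{as:plane} may now fail, but Theorems~\ref{thm:main} and~\ref{thm:gn} remain true.

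Take $x^o=0$, and let $B=\lim A^\top A/m$ as before. Let $\mathcal Y$ consist of the vectors $[x^\top/\|x\|\ \ \|x\|]^\top$ with $x\in\mathcal X\setminus\{0\}$ and the vectors $[v^\top\ 0]^\top$ with $\|v\|=1$. This set is compact. On the two kinds of vectors, $y^\top By$ equals
\[
\int\frac{(\|a-x\|^2-\|a\|^2)^2}{\|x\|^2}\,d\mu(a)\quad\text{and}\quad 4\int(a^\top v)^2d\mu(a),
\]
which are positive by Assumptions~\ref{as:unique} and~\ref{as:through}, respectively. So $y^\top By\ge2\lambda\|y\|^2$ on $\mathcal Y$ for some $\lambda>0$. For large $m$, inequality~\eqref{gram} then holds for all scalar multiples of vectors in $\mathcal Y$. This is all that the proof of~\eqref{growth} uses when $x\in\mathcal X$.

Lemma~\ref{lem:noise} and~\eqref{M} do not use Assumption~\ref{as:plane}. Identity~\eqref{fixed} holds whenever $\xls$ is interior to $\mathcal X$, which by consistency has probability tending to one. Appendix~\ref{app:main} therefore applies with no further change.

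\end{document}
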